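# Increment control in stochastic approximation: an exact criterion under verifiable conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated stochastic approximation algorithm of Andrieu, Moulines and Priouret restarts when the parameter leaves an active compact set, and also when an increment exceeds a threshold $\epsilon_k\downarrow0$. We determine how far these thresholds can be raised while keeping their Lyapunov, stepsize and verifiable ergodicity conditions. With any larger thresholds, possibly infinite, the algorithm remains stable, and almost surely either it converges or the length of its path grows linearly. Conversely, if the stepsizes $\gamma_k$ are bounded below by a geometric sequence, every relatively compact path of linearly growing length is the trajectory of some model satisfying the ergodicity conditions. It follows that convergence holds for all admissible models if and only if $\liminf n^{-1}\sum_{k\le n}(\epsilon_k\wedge1)=0$ or $\liminf\gamma_n^{1/n}=0$. For given linear Gaussian dynamics and subexponentially decaying stepsizes, the joint spectral radius decides whether the test can be removed for all fields, apart from the critical value one. Finally, we exhibit a correctly specified one-parameter Gaussian MA(2) model on which the recursive prediction error method, with the usual stepsizes and without the test, converges with positive probability to a 2-cycle inside the invertibility region.

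**Key words.** Stochastic approximation, controlled Markov chain, random truncation, joint spectral radius, recursive identification.

**AMS subject classifications.** 62L20, 60J05, 93E12.

## 1. Introduction

Stochastic approximation looks for a zero of a function $h$ on an open set $\Theta\subset\mathbb R^d$ by means of the recursion

$$X_k\sim P_{\theta_{k-1}}(X_{k-1},\cdot),\qquad \theta_k=\theta_{k-1}+\gamma_kH(\theta_{k-1},X_k).\tag{1.1}$$

Here $P_\theta$ is a Markov kernel with invariant law $\pi_\theta$, and $h(\theta)=\int H(\theta,x)\pi_\theta(dx)$. The analysis usually has two parts. One first shows that the iterates stay in a compact set. One then compares them with the flow of $h$, which shows in particular that their limit set is connected [3, 4].

Andrieu, Moulines and Priouret [1] carry out both parts for a variant of the random truncation scheme of Chen, Guo and Gao [5]. Their conditions are verifiable, in that they involve only the kernels at fixed parameter values and their regularity in $\theta$. Their algorithm has a feature absent from [5]: it also restarts when $|\theta_k-\theta_{k-1}|$ exceeds a threshold decreasing to zero. We call this the *increment test*. It is natural to ask whether the test is needed, or only convenient for the proof.

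The results known to us that avoid the test assume more about the noise. Fort, Moulines, Schreck and Vihola [7] remove it under a one-step drift inequality common to all parameters in a compact set, whereas [1] requires only an $m$-step inequality. In recursive identification, Ljung [12] and Tadić [14] assume bounds on the filter state along the algorithm, and Gerencsér [9] assumes that the filters are jointly stable. These are sufficient conditions. They do not say what can happen under the hypotheses of [1], or which thresholds prevent it.

This paper answers both questions. Section 3 shows that stability does not depend on the test, and that a run which fails to converge must move at a positive mean speed. Section 4 shows that, for stepsizes bounded below by a geometric sequence, there is no other constraint on such a run. In particular, its limit set can be any compact set with at least two points. The two results give a necessary and sufficient condition on the thresholds (Theorem 4.3). They also show that the one-step drift of [7] cannot be replaced by a two-step drift.

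Section 5 treats given linear dynamics. The counterexamples of Sections 4 and 5 are built for a given stepsize sequence. Section 6 therefore presents one fixed estimation problem, of the type considered in [1, Section 6], in which convergence fails for all the usual stepsizes.

Several ideas are borrowed. Comparing a frozen-parameter Lyapunov function with the total variation of the parameter is classical for slowly varying linear systems [6, 8]. An adaptive chain that escapes along a ladder appears in [10], and the seminorm of Section 5 is a version of Barabanov's norm [2]. Shimkin and Feuer [13] showed by example that an adaptive pole-placement controller can fail unless its updates are restricted. An attracting cycle of a rescaled iteration is used, for a different purpose, in [11].

## 2. Setting and assumptions

Numbered results quoted from [1] refer to the 2003 preprint. Let $\mathsf X$ be the state space and $\mathsf K\subset\mathsf X$. Let $(\mathcal K_q,q\ge0)$ be compact sets with $\mathcal K_q\subset\operatorname{int}\mathcal K_{q+1}$ and union $\Theta$. Write $\Delta\theta_k=\theta_k-\theta_{k-1}$.

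**Algorithm 1** ([1]). For $q=0,1,\dots$, perform the following *run*.

1. Start from a point of $\mathsf K\times\mathcal K_0$, with an index $s=s_q$ determined by the past, where $s_0=0$ and $s_q\ge q$.
2. Iterate (1.1), with $\gamma_{s+k}$ in place of $\gamma_k$.
3. Abandon the run as soon as $\theta_k\notin\mathcal K_q$ or $|\Delta\theta_k|>\epsilon_{s+k}$.

This covers all the rules for updating the stepsize index allowed in Algorithm 1 of [1]. We let $\epsilon_k\in(0,\infty]$, so that $\epsilon_k\equiv\infty$ removes the test. The number of abandoned runs is denoted by $\kappa$.

The first assumption gathers (A1) and (A4) of [1].

**(A)** The function $h$ is continuous. There is a $C^1$ function $w:\Theta\to[0,\infty)$ with compact level sets such that $\langle\nabla w,h\rangle\le0$, the set $\mathcal L=\{\langle\nabla w,h\rangle=0\}$ is compact, and $w(\mathcal L)$ has empty interior.

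Fix $p\ge2$ and $0<\alpha<\beta\le1$. Put

$$\|f\|_W=\sup_x\frac{|f(x)|}{W(x)},\qquad [f]_r=\sup_{x\ne y}\frac{|f(x)-f(y)|}{|x-y|(1+|x|^r+|y|^r)}.$$

Both sets of verifiable conditions in [1] involve a function $W:\mathsf X\to[1,\infty)$. For every compact $\mathcal K\subset\Theta$, they require constants $m\ge1$, $\lambda\in(0,1)$ and $C$ such that, for $\theta,\theta'\in\mathcal K$,

$$P_\theta W^p\le CW^p,\qquad P_\theta^mW^p\le\lambda W^p+C,\tag{2.1}$$

$$\|H_\theta\|_W\le C,\qquad\|H_\theta-H_{\theta'}\|_W\le C|\theta-\theta'|^\beta.\tag{2.2}$$

Each set adds its own requirements, again for every compact $\mathcal K$.

**(DRI)** Every $P_\theta$ is $\psi$-irreducible and aperiodic. The additive constant in (2.1) is needed only on a set $\mathsf C$ where $P_\theta^m(x,\cdot)$ dominates a nonzero measure independent of $(x,\theta)\in\mathsf C\times\mathcal K$. For $r\in\{1,p\}$,
$$\|P_\theta f-P_{\theta'}f\|_{W^r}\le C\|f\|_{W^r}|\theta-\theta'|^\beta.$$

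**(BMP)** The space $\mathsf X$ is Euclidean, $W=1+|x|^{\ell+1}$ for some $\ell\ge0$, and $[H_\theta]_\ell\le C$. For $r\in\{\ell,p(\ell+1)-1\}$, we have $[P_\theta f]_r\le C[f]_r$, $[P_\theta^mf]_r\le\lambda[f]_r$ and
$$|P_\theta f(x)-P_{\theta'}f(x)|\le C[f]_r|\theta-\theta'|^\beta(1+|x|^{r+1}).$$

We call a model *admissible* if it satisfies (A), one of (DRI) and (BMP), and $\sup_{\mathsf K}W<\infty$. The last assumption says that the thresholds are at least as large as some sequence allowed by (A3) of [1].

**(S)** The sequence $(\gamma_k)$ is positive and nonincreasing, and $\sum\gamma_k=\infty$. There is a positive sequence $\bar\epsilon_k\downarrow0$ with $\bar\epsilon_k\le\epsilon_k$ and
$$\sum_k\left\{\gamma_k^2+\gamma_k\bar\epsilon_k^{\,\alpha}+(\gamma_k/\bar\epsilon_k)^p\right\}<\infty.$$

Let $\mathbb P^s_{x,\theta}$ be the law of (1.1) started at $(x,\theta)$, with stepsizes $\gamma_{s+k}$, and killed if it leaves $\Theta$. Let $(\mathcal F_k)$ be its filtration and $\sigma(\mathcal K)=\inf\{k\ge1:\theta_k\notin\mathcal K\}$. We use the following result of [1].

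**Proposition 2.1.** *Assume (S) and that the model is admissible. For every compact $\mathcal K\subset\Theta$ there is a compact $\mathcal K'\subset\Theta$ such that, for every $R<\infty$,*

$$\mathbb P^s_{x,\theta}\Big(\sigma(\mathcal K')=\infty,\ \ |\Delta\theta_k|<\bar\epsilon_{s+k}\ \text{for all }k,\ \ d(\theta_k,\mathcal L)\to0\Big)\longrightarrow1$$

*as $s\to\infty$, uniformly over $\theta\in\mathcal K$ and $W(x)\le R$.*

To read this off from [1], take $\mathcal K'=\{w\le M_0+1\}$ with $M_0>\max_{\mathcal K\cup\mathcal L}w$. Propositions 5.1 and 5.2 there provide condition (A2) of that paper. Propositions 3.2 and 4.5, combined as in the proof of Proposition 4.1, control the first two events. On their intersection, Propositions 4.4 and 4.7 give the third.

Most of our examples have the following form. The lemma is proved in Appendix B.

**Lemma 2.2.** *Let $X_k=F(\theta_{k-1})X_{k-1}+G(\theta_{k-1})\xi_k$, where the $\xi_k$ are independent standard Gaussian vectors, $F$ and $G$ are locally Lipschitz, and every $F(\theta)$ has spectral radius less than one. Let $H(\theta,x)=h_0(\theta)+g(x)$, with $h_0$ locally Lipschitz and $[g]_1<\infty$. Then (BMP) holds with $\ell=\beta=1$ and every $p$. If $g$ is odd, the mean field is $h_0$.*

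## 3. Drift functions and the key dichotomy

The *mean speed* of a sequence $\boldsymbol\theta=(\theta_k)$ is

$$S(\boldsymbol\theta)=\liminf_{n\to\infty}\frac1n\sum_{k=1}^n|\Delta\theta_k|.$$

It is unchanged by deleting finitely many terms. We first convert the $m$-step drift into a one-step drift for a function that depends on the parameter.

**Lemma 3.1.** *Assume (DRI) or (BMP), and let $\mathcal K\subset\Theta$ be compact. There are functions $U_\theta\ge W$ and constants $\mu\in(0,1)$ and $C>0$ such that, for $\theta,\theta'\in\mathcal K$,*

$$P_\theta U_\theta\le\mu U_\theta+C,\qquad U_\theta\le e^{C|\theta-\theta'|^\beta}U_{\theta'}.\tag{3.1}$$

*Proof.* Put $\mu=\lambda^{1/(mp)}$. By (2.1) and Jensen's inequality, $P_\theta W\le CW$ and $P_\theta^mW\le\mu^mW+C$. Hence $U_\theta=\sum_{j=0}^{m-1}\mu^{-j}P_\theta^jW$ satisfies the first inequality.

For $i<m$ we have
$$|(P_\theta-P_{\theta'})P_{\theta'}^iW|\le C|\theta-\theta'|^\beta W.$$
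Under (DRI) this holds because $\|P_{\theta'}^iW\|_W$ is bounded, and under (BMP) because $[P_{\theta'}^iW]_\ell$ is bounded. The identity
$$P_\theta^j-P_{\theta'}^j=\sum_{i<j}P_\theta^{j-1-i}(P_\theta-P_{\theta'})P_{\theta'}^i$$
now gives $|U_\theta-U_{\theta'}|\le C|\theta-\theta'|^\beta W$. Since $W\le U_{\theta'}$, the second inequality follows. □

**Proposition 3.2.** *Assume (DRI) or (BMP). For every compact $\mathcal K\subset\Theta$ there is $v_{\mathcal K}>0$ such that, for any stepsizes and any starting point in $\mathsf X\times\mathcal K$, the recursion (1.1) satisfies $S(\boldsymbol\theta)\ge v_{\mathcal K}$ almost surely on $\{\sigma(\mathcal K)=\infty,\ W(X_k)\to\infty\}$.*

*Proof.* Put $u_k=U_{\theta_{k-1}}(X_k)$ and
$$\varrho_k=\big(\mu+C/W(X_k)\big)\exp\big(C|\Delta\theta_k|^\beta\big).$$
By (3.1), $\mathbb E[u_{k+1}\mid\mathcal F_k]\le\varrho_ku_k$ on $\{\sigma(\mathcal K)>k\}$. Thus
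$$\mathbf 1\{\sigma(\mathcal K)\ge n\}\,u_n\prod_{k=1}^{n-1}\varrho_k^{-1}$$
is a nonnegative supermartingale, and is almost surely bounded.

Since $u_n\ge1$, we obtain $\liminf n^{-1}\sum_{k\le n}\log\varrho_k\ge0$ on $\{\sigma(\mathcal K)=\infty\}$. If also $W(X_k)\to\infty$, this reads
$$\liminf_n\frac1n\sum_{k\le n}|\Delta\theta_k|^\beta\ge C^{-1}\log(1/\mu).$$
Jensen's inequality gives the claim with $v_{\mathcal K}=(C^{-1}\log(1/\mu))^{1/\beta}$. □

**Theorem 3.3.** *Assume (S) and that the model is admissible. Then Algorithm 1 satisfies $n^{-1}\log\mathbb P(\kappa\ge n)\to-\infty$. Almost surely, its last run satisfies exactly one of the following:*

1. *$d(\theta_k,\mathcal L)\to0$ and $\Delta\theta_k\to0$;*
2. *$W(X_k)\to\infty$ and $S(\boldsymbol\theta)\ge v_{\mathcal K_\kappa}>0$.*

*Proof.* Apply Proposition 2.1 to $\mathcal K_0$. For large $q$ we have $\mathcal K_0'\subset\mathcal K_q$. Since $s_q\ge q$ and $\epsilon_k\ge\bar\epsilon_k$, the conditional probability of abandoning run $q$ is at most a deterministic number $\delta_q\to0$. Hence $\mathbb P(\kappa\ge n)\le\prod_{q<n}\delta_q$, which proves the first claim.

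For the second, condition on the start of a run. It suffices to work under $\mathbb P^s_{x,\theta}$ on the event $\{\sigma(\mathcal K_q)=\infty\}$. Let $\mathcal C$ be the event that the recursion is never killed and alternative 1 holds. By the Markov property, before killing,
$$\mathbb P^s_{x,\theta}(\mathcal C\mid\mathcal F_n)=\mathbb P^{s+n}_{X_n,\theta_n}(\mathcal C).$$
If $\liminf W(X_n)<\infty$, Proposition 2.1 shows that the right side tends to one along a subsequence. By Lévy's zero–one law, $\mathcal C$ then occurs. Otherwise Proposition 3.2 gives alternative 2. The two alternatives are incompatible. □

## 4. Realization of nonconvergent paths

We now show that positive mean speed is the only constraint in the second alternative.

**Theorem 4.1.** *Let $\gamma_k>0$ with $\liminf\gamma_k^{1/k}>0$, and let $h:\Theta\to\mathbb R^d$ be locally Lipschitz. Let $\boldsymbol\vartheta=(\vartheta_k,k\ge0)$ lie in a compact subset of $\Theta$, with $S(\boldsymbol\vartheta)>0$. There are two models with $H(\theta,x)=h(\theta)+g(x)$ and mean field $h$ for which (1.1), started at $\theta_0=\vartheta_0$, behaves as follows.*

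1. *The first satisfies (DRI), with $\beta=1$ and every $p$. For a suitable $x_0$, we have $\theta_k=\vartheta_k$ for all $k$ with probability one. If $\inf_k|\Delta\vartheta_k|>0$, one can take $m=2$.*
2. *The second is a linear Gaussian model on $\mathbb R^{2d+4}$ as in Lemma 2.2, with $F,G$ polynomial and $g$ smooth and Lipschitz. For every $x_0$, we have $\theta_k=\vartheta_k$ for all $k$ with positive probability.*

*Proof.* The iterates follow $\boldsymbol\vartheta$ as long as $g(X_k)$ equals

$$c_k=\gamma_k^{-1}\Delta\vartheta_k-h(\vartheta_{k-1}).\tag{4.1}$$

We shall arrange that $k$ can be read from $X_k$. There is $A\ge2$ such that $|c_k|\le CA^k$. The increments of $\boldsymbol\vartheta$ are bounded and $S(\boldsymbol\vartheta)>0$, so for some $\delta>0$ the set $J=\{k\ge1:|\Delta\vartheta_k|\ge\delta\}$ has positive lower density. Put $N_k=\#(J\cap[1,k])$, and choose $\Lambda,M\ge1$ such that

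$$M\Lambda^{N_k}\ge(4A)^k,\qquad k\ge0.\tag{4.2}$$

*First model.* Take $\mathsf X=\mathbb Z$. From $0$, the chain stays at $0$ with probability $1/2$ and moves to each of $\pm1$ with probability $1/4$. From $\pm(k+1)$, $k\ge0$, it climbs to $\pm(k+2)$ with probability
$$a_k(\theta)=\big(1-2|\theta-\vartheta_k|/\delta\big)_+,$$
and otherwise falls to $0$. Set $g(0)=g(\pm1)=0$ and $W(0)=1$, and
$$g(\pm(k+1))=\pm c_k\quad(k\ge1),\qquad W(\pm(k+1))=M2^{-k}\Lambda^{N_k}\quad(k\ge0).$$
From $x_0=1$, induction gives $X_k=k+1$ and $\theta_k=\vartheta_k$ for all $k$.

It remains to check (DRI). By (4.2), $W\ge1$, $W(x)\to\infty$ as $|x|\to\infty$, and $|g|\le CW$. One transition multiplies $W$ by at most $\max(\Lambda,M)$, and the $a_k$ are uniformly Lipschitz. This gives (2.2), the first part of (2.1), and the regularity of the kernels.

Fix $\theta$. If $k\in J$, then $a_{k-1}(\theta)a_k(\theta)=0$. So the chain can climb $j$ consecutive times from $\pm(k+1)$ only if $N_{k+j}\le N_k+1$. Such a climb multiplies $W$ by at most $\Lambda2^{-j}$. In particular, $W\le\Lambda M$ at all times after a visit to $0$. Therefore
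$$P_\theta^mW^p\le(\Lambda2^{-m})^pW^p+(\Lambda M)^p,\qquad m\ge1.$$
For large $m$, this is the required drift, with $\lambda=1/2$ and the finite set $\mathsf C=\{W^p\le4(\Lambda M)^p\}$.

Since $J$ is infinite, the chain reaches $0$ from any given state within a number of steps bounded independently of $\theta$. Thus it is $\psi$-irreducible and aperiodic, and $P_\theta^m(x,0)\ge2^{-m}$ on $\mathsf C$ for large $m$. Its invariant law is symmetric and $g$ is odd, so the mean field is $h$.

If $\inf|\Delta\vartheta_k|>0$, choose $\delta$ so that $J$ contains every $k\ge1$. The chain then visits $0$ within two steps, and both conditions hold with $m=2$.

*Second model.* Put $L=\Lambda/\delta^2$, and define vectors of $\mathbb R^{d+2}$ by
$$u(\theta)=(1,\ \theta,\ |\theta|^2),\qquad v(\theta)=(1+L|\theta|^2,\ -2L\theta,\ L).$$
Then $\langle v(\theta),u(\theta')\rangle=1+L|\theta-\theta'|^2$. The state consists of two blocks, indexed by $r\in\{1/2,1/4\}$ and driven by independent scalar noises:
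$$X_k^r=u(\theta_{k-1})\big(r\langle v(\theta_{k-1}),X_{k-1}^r\rangle+\xi_k^r\big).$$
The matrix $r\,u(\theta)v(\theta)^\top$ has spectral radius $r$. The first coordinate $Y_k^r$ of $X_k^r$ satisfies

$$Y_{k+1}^r=r\big(1+L|\Delta\theta_k|^2\big)Y_k^r+\xi_{k+1}^r,\qquad k\ge1.\tag{4.3}$$

Put $y_k^r=r^{k-1}\prod_{j=1}^{k-1}(1+L|\Delta\vartheta_j|^2)$. By (4.2), $y_k^r\ge A^{k-1}/M$. Moreover $y_k^{1/2}/y_k^{1/4}=2^{k-1}$, so the ratio of the two blocks serves as a clock.

Let $\chi$ be smooth, equal to one on $[0.9,1.1]$ and supported in $[0.85,1.15]$. Writing $x_1^r$ for the first coordinate of block $r$, define

$$\chi_k(x)=\prod_r\chi(x_1^r/y_k^r),\qquad g(x)=\sum_{k\ge1}c_k\{\chi_k(x)-\chi_k(-x)\}.\tag{4.4}$$

The supports in this sum are locally finite, and they are disjoint because $(1.15/0.85)^2<2$. Also $|\nabla\chi_k|\le CA^{-k}$. Hence $g$ is odd, smooth and Lipschitz, and Lemma 2.2 applies.

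Consider the event that, for both values of $r$,
$$|Y_1^r-1|+\sum_{j\ge2}|\xi_j^r|/y_j^r\le0.1.$$
It has positive probability: the terms are independent, each can be arbitrarily small, and their expectations are summable. On this event, suppose that $\theta_j=\vartheta_j$ for $j<k$. By (4.3),
$$Y_k^r/y_k^r=Y_1^r+\sum_{j=2}^k\xi_j^r/y_j^r\in[0.9,1.1].$$
Thus $g(X_k)=c_k$ and $\theta_k=\vartheta_k$, which completes the induction. □

**Corollary 4.2.** *Let $h$ and $(\gamma_k)$ be as in Theorem 4.1. Every compact subset of $\Theta$ with at least two points is, with probability one, the limit set of (1.1) for some starting point and some model with mean field $h$ satisfying (DRI).*

*Proof.* Take distinct points $a,a'$ of the set, and a sequence $(z_j)$ in the set that accumulates at each of its points. Apply Theorem 4.1 to $a,a',z_1,a,a',z_2,\dots$ □

### 4.1. The exact condition on the thresholds

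**Theorem 4.3.** *Assume (S). Algorithm 1 satisfies $d(\theta_k,\mathcal L)\to0$ almost surely, for every admissible model and every choice of truncation sets and starting points, if and only if*

$$\liminf_{n\to\infty}\frac1n\sum_{k=1}^n(\epsilon_k\wedge1)=0\qquad\text{or}\qquad\liminf_{n\to\infty}\gamma_n^{1/n}=0.\tag{4.5}$$

*The equivalence also holds within each of the classes (DRI) and (BMP).*

*Proof.* Assume (4.5). By Theorem 3.3, it suffices to show that $S(\boldsymbol\theta)=0$ almost surely on any run that is never abandoned. Let $q$ be the number of the run, $s$ its index and $D=\operatorname{diam}\mathcal K_q$. On this run $|\Delta\theta_k|\le\epsilon_{s+k}\wedge D$, which settles the first case of (4.5).

In the second case, (2.1) gives
$$\mathbb E\big[W(X_k)\mathbf 1\{\sigma(\mathcal K_q)\ge k\}\big]\le C^kW(x).$$
By (2.2) and the Borel–Cantelli lemma, there is $B\ge1$ such that $|H(\theta_{k-1},X_k)|\le B^k$ for all large $k$. For each integer $j\ge1$, there are arbitrarily large $n$ with $\gamma_n\le(2B)^{-jn}$. For these $n$ we have $|\Delta\theta_k|\le2^{-jn}$ whenever $n\le k\le jn$. Averaging up to time $jn$ gives $S(\boldsymbol\theta)\le D/j$. Hence $S(\boldsymbol\theta)=0$.

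Now suppose that (4.5) fails. Take $\Theta=\mathbb R$, $h(\theta)=-\theta$, $w(\theta)=\theta^2$ and $\mathcal K_0=[-3,3]$. Put $\vartheta_0=2$ and
$$\vartheta_k=\vartheta_{k-1}\pm\tfrac12(\epsilon_k\wedge1),$$
with the plus sign exactly when $\vartheta_{k-1}\le2$. This path has positive mean speed, stays in $[3/2,5/2]$ and triggers neither test. Both models of Theorem 4.1 are admissible with $\mathsf K=\{x_0\}$, and they follow this path although $\mathcal L=\{0\}$. □

For polynomial stepsizes only the first condition in (4.5) can hold. A constant threshold is then insufficient, however small it is. So is the original test, if it is skipped once in every thousand iterations. On the other hand, it suffices to apply the original test on intervals $[n_j,jn_j]$, where $n_j\to\infty$ arbitrarily fast. Finally, an alternating path in Theorem 4.1 shows that the one-step drift assumption H2(c) of [7] cannot be weakened to (2.1) with $m=2$.

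## 5. Linear dynamics and the joint spectral radius

We now fix the dynamics

$$X_k=F(\theta_{k-1})X_{k-1}+\xi_k,\tag{5.1}$$

with $F$ and $(\xi_k)$ as in Lemma 2.2, and let only the field vary. For a compact $\mathcal K\subset\Theta$, the joint spectral radius is
$$\hat\rho(\mathcal K)=\lim_{n\to\infty}\ \sup_{\theta_1,\dots,\theta_n\in\mathcal K}|F(\theta_n)\cdots F(\theta_1)|^{1/n}.$$
The following form of Barabanov's theorem needs no irreducibility. A proof is included in Appendix B.

**Lemma 5.1.** *If $\rho=\hat\rho(\mathcal K)>0$, there is a nonzero seminorm such that $\max_{\theta\in\mathcal K}\|F(\theta)x\|=\rho\|x\|$ for all $x$.*

The first part of the next theorem is the familiar sufficiency of joint stability; compare [7, 9]. The second part is its converse.

**Theorem 5.2.** *Consider the dynamics (5.1).*

1. *Suppose that $\hat\rho(\mathcal K)<1$ for every compact $\mathcal K\subset\Theta$. Under (S), and for every field that makes the model admissible under (BMP), Algorithm 1 without the increment test satisfies $d(\theta_k,\mathcal L)\to0$ almost surely.*
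2. *Suppose that $\hat\rho(\mathcal K_0)>1$ and $k^{-1}\log\gamma_k\to0$. For every locally Lipschitz $h$ and every $\theta_0\in\mathcal K_0$, there is a Lipschitz $g$ such that $H=h+g$ satisfies (BMP), has mean field $h$, and has the following property. For every $x_0$, with positive probability, Algorithm 1 without the increment test never restarts and $S(\boldsymbol\theta)>0$.*

*Proof.* 1. On $\{\sigma(\mathcal K_q)\ge n\}$ we have $|X_n|\le C|X_0|+C\sum_{j\le n}\mu^{n-j}|\xi_j|$ for some $\mu<1$. By Fatou's lemma, $\liminf W(X_n)<\infty$ almost surely on the last run. This excludes alternative 2 of Theorem 3.3.

2. Let $\rho=\hat\rho(\mathcal K_0)$ and $\vartheta_0=\theta_0$. By Lemma 5.1, we can choose vectors $\bar x_k$ and points $\vartheta_k\in\mathcal K_0$, $k\ge1$, with $\bar x_{k+1}=F(\vartheta_k)\bar x_k$ and $\|\bar x_k\|=\rho^k$. Choose $\eta>0$ with $1+2\eta<\rho(1-2\eta)$.

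Let $\chi$ be Lipschitz, equal to one on $[0,\eta]$ and zero on $[2\eta,\infty)$. Put $\chi_k(x)=\chi(\rho^{-k}\|x-\bar x_k\|)$, and define $g$ by (4.1) and the second formula in (4.4). The supports of the functions $\chi_k(\pm\,\cdot)$ are disjoint, and $\sup_k\rho^{-k}|c_k|<\infty$. Thus $g$ is odd and Lipschitz, and Lemma 2.2 applies.

As in Theorem 4.1, the event
$$\rho^{-1}\|X_1-\bar x_1\|+\sum_{j\ge2}\rho^{-j}\|\xi_j\|\le\eta$$
has positive probability. Since $\|F(\vartheta_k)x\|\le\rho\|x\|$, induction shows that on this event $\|X_k-\bar x_k\|\le\eta\rho^k$ and $\theta_k=\vartheta_k$ for all $k$. Then $|X_k|\to\infty$, and Proposition 3.2 gives $S(\boldsymbol\theta)>0$. □

We make no claim about the critical case, in which the largest value of $\hat\rho(\mathcal K)$ equals one.

## 6. Recursive prediction error method for a moving average model

Consider the one-parameter model

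$$Z_k=\xi_k+\theta\xi_{k-1}+b(\theta)\xi_{k-2},\tag{6.1}$$

where $b$ is a known polynomial with $b(0)=0$. The true parameter is $0$, so the observations are independent standard Gaussian variables. The recursive prediction error algorithm is

$$\begin{aligned}
e_k&=Z_k-\theta_{k-1}e_{k-1}-b(\theta_{k-1})e_{k-2},\\
\psi_k&=e_{k-1}+b'(\theta_{k-1})e_{k-2}-\theta_{k-1}\psi_{k-1}-b(\theta_{k-1})\psi_{k-2},\\
\theta_k&=\theta_{k-1}+\gamma_ke_k\psi_k.
\end{aligned}\tag{6.2}$$

This has the form (1.1), with linear dynamics for $X_k=(e_k,e_{k-1},\psi_k,\psi_{k-1})$ and $H(x)=x_1x_3$. For $0<\tau\le1$, define $b$ by

$$B(t)=\frac{t^2(1-t^2)}8+\frac{t^2(1-t^2)^2(139+49t)}{512},\qquad b(\tau t)=\tau B(t)+(1-\tau)(2t^2-t^4).$$

Then $b(0)=b'(0)=0$, and $b\to B$ with all derivatives, locally uniformly, as $\tau\to1$. Direct calculation gives

$$b(\pm\tau)=1-\tau,\qquad b'(\pm\tau)=\mp\tfrac14,\qquad B''(1)=\tfrac{27}{16},\qquad B''(-1)=\tfrac5{32}.\tag{6.3}$$

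**The parameter set.** On $[-1,1]$ we have $t^2(1-t^2)^2\le4/27$, and the derivative of this function has modulus at most $0.56$. Hence $0\le B<0.09$ and
$$|B'|\le0.25+0.56\times0.37+0.015<0.48.$$
For $\tau<1$ close to one, it follows that $|b|\le1/10$ and $|b'|\le1/2$ on a fixed neighbourhood of $[-1,1]$.

On this neighbourhood, $1+b(\theta)-|\theta|$ decreases with $|\theta|$ at rate at least $1/2$, and it equals $2(1-\tau)$ at $\pm\tau$. It therefore has zeros $\theta_-<-\tau$ and $\theta_+>\tau$. We take $\Theta=(\theta_-,\theta_+)$. On $\Theta$ we have $|b|<1$ and $|\theta|<1+b$, so the model is invertible.

**Condition (BMP).** The transition matrix $F(\theta)$ is block triangular, and its eigenvalues are the roots of $z^2+\theta z+b(\theta)$. Lemma 2.2 applies.

**Condition (A).** The mean field is $h=-w'/2$, where $w$ is the stationary variance of the prediction error:
$$w=\frac1{(1-b^2)(1-\varphi^2)},\qquad\varphi(\theta)=\frac{\theta}{1+b(\theta)}.$$
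This function tends to infinity at both ends of $\Theta$. Moreover,
$$\frac{w'}{2w}=\frac{bb'}{1-b^2}+\frac{\theta(1+b-\theta b')}{(1+b)^3(1-\varphi^2)}.$$
Since $|b|\le|\theta|/2$, the first term has modulus at most $0.26|\theta|$. Since $|\theta b'|\le(1+b)/2$, the second has the sign of $\theta$ and modulus at least $0.41|\theta|$. Thus (A) holds with $\mathcal L=\{0\}$.

**The rescaled recursion.** Put $\tilde X_k=\sqrt{\gamma_k}X_k$, $r_k=\sqrt{\gamma_k/\gamma_{k-1}}$ and $z_k=\sqrt{\gamma_k}Z_k$. Because $H$ is quadratic,

$$\tilde X_k=r_kF(\theta_{k-1})\tilde X_{k-1}+(z_k,0,0,0),\qquad\theta_k=\theta_{k-1}+H(\tilde X_k).\tag{6.4}$$

Let $(\varsigma_k)$ have period four, with values $1,-1,-1,1$ at $k=0,1,2,3$. Write
$$\theta_k=(-1)^kT_k,\qquad\tilde X_k=\big(\varsigma_kE_k,\ \varsigma_{k-1}E_k^-,\ (-1)^k\varsigma_kD_k,\ (-1)^{k-1}\varsigma_{k-1}D_k^-\big),$$
and put $b_k(T)=b((-1)^kT)$. When $r_k\equiv1$, we have $E_{k+1}^-=E_k$ and $D_{k+1}^-=D_k$, and (6.4) becomes

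$$\begin{aligned}
E_{k+1}&=T_kE_k+b_k(T_k)E_{k-1}+\varsigma_{k+1}z_{k+1},\\
D_{k+1}&=E_k+b_k'(T_k)E_{k-1}-T_kD_k+b_k(T_k)D_{k-1},\\
T_{k+1}&=-T_k+E_{k+1}D_{k+1}.
\end{aligned}\tag{6.5}$$

By (6.3), this system with zero input has the constant solution
$$E_*=4\tau/\sqrt3,\qquad D_*=\sqrt3/2,\qquad T_*=\tau.$$
Let $\Psi$ be the map of $\mathbb R^5$ given by two steps of (6.5) with zero input, starting at an even time. Its corresponding fixed point is $\omega_*=(E_*,E_*,D_*,D_*,T_*)$.

**Lemma 6.1.** *For $\tau$ close to one, the Jacobian of $\Psi$ at $\omega_*$ has spectral radius less than one.*

*Proof.* By continuity, it suffices to show that the Jacobian is nilpotent when $\tau=1$. Write $E_k=E_*(1+x_k)$, $D_k=D_*(1+y_k)$ and $T_k=1+\frac43t_k$. Since $E_*/D_*=8/3$ and $E_*D_*=2$, the linearized system is

$$\begin{aligned}
x_{k+1}&=x_k+t_k,\\
y_{k+1}&=\tfrac83x_k-\tfrac23x_{k-1}-y_k+\mu_kt_k,\\
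t_{k+1}&=-t_k+\tfrac32(x_{k+1}+y_{k+1}),
\end{aligned}$$

where $\mu_k=\frac{32}9B''((-1)^k)-\frac53$. By (6.3), $\mu_k=13/3$ for even $k$ and $\mu_k=-10/9$ for odd $k$.

The first and third equations give $y_{k+1}=\frac23(x_{k+2}-x_k)-x_{k+1}$. Substituting in the second gives, for $k\ge1$,
$$2x_{k+2}=(1+3\mu_k)x_{k+1}+(13-3\mu_k)x_k.$$
That is,
$$x_{k+2}=7x_{k+1}\quad(k\text{ even}),\qquad x_{k+2}=-\tfrac76(x_{k+1}-7x_k)\quad(k\text{ odd}).$$
Hence $x_k=0$ for all $k\ge5$, and $t_k=y_k=0$ for all $k\ge6$, whatever the initial condition. □

The next lemma, proved in Appendix A, shows that the cycle can be approached without leaving the truncation set.

**Lemma 6.2.** *For $\tau<1$ close to one and every $\theta_0\in\Theta$, there are inputs $(\bar z_k,k\ge-5)$ with the following property. Start (6.4) at time $-6$ from zero filter state and parameter value $\theta_0$, with $r_k\equiv1$ and these inputs. Then the parameter takes only the values $\theta_0$, $0$ and $\pm\tau$, and $(E_k,E_k^-,D_k,D_k^-,T_k)\to\omega_*$.*

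**Theorem 6.3.** *There is $\tau_0<1$ such that the following holds for every $\tau\in(\tau_0,1)$. The recursion (6.2) satisfies (A) with $\mathcal L=\{0\}$, and (BMP) for every $p$. Let the stepsizes be positive, with $\sum\gamma_k^2<\infty$ and $\gamma_{k+1}/\gamma_k\to1$. For every initial condition, and every compact interval $I\subset\Theta$ whose interior contains $\theta_0$ and $\pm\tau$, the event*

$$\theta_k\in I\ \text{ for all }k,\qquad(-1)^k\theta_k\to\tau,\qquad\gamma_ke_k^2\to\frac{16\tau^2}3$$

*has positive probability.*

*Proof.* The conditions were checked above. By Lemma 6.1, there are a norm and a closed ball $\mathcal B$ centred at $\omega_*$ on which $\Psi$ is a strict contraction. Take $\mathcal B$ so small that the parameter stays in $\operatorname{int}I$ during both steps.

If $|r_k-1|$ and $|z_k|$ are at most $\eta$ during two steps, the resulting map differs from $\Psi$ by $O(\eta)$ on $\mathcal B$. For small $\eta$, it therefore preserves $\mathcal B$ and keeps the parameter in $I$. If in addition $r_k\to1$ and $z_k\to0$, the contraction implies convergence to $\omega_*$.

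Choose an even time $N$ at which the trajectory of Lemma 6.2 lies in $\operatorname{int}\mathcal B$. By continuity, we may decrease $\eta$ so that the following holds. If the starting point and the values $r_k,\bar z_k$, $-5\le k\le N$, are perturbed by at most $\eta$, then the parameter stays in $I$ and the trajectory lies in $\mathcal B$ at time $N$.

Return to (6.2). The observations that make $e_k=0$ for all $k\ge1$ keep the parameter at $\theta_0$ and give $X_k\to0$. Choose a multiple $n$ of four so large that, along this path, $|\tilde X_{n-6}|<\eta$, and that $|r_k-1|\le\eta$ for $k\ge n-5$. Consider three events:

- $(Z_1,\dots,Z_{n-6})$ is so close to those observations that the parameter stays in $I$ and $(\tilde X_{n-6},\theta_{n-6})$ is within $\eta$ of $(0,\theta_0)$;
- $|z_{n+j}-\bar z_j|\le\eta$ for $-5\le j\le N$;
- $|z_k|\le\eta$ for all $k>n+N$.

They are independent. The first two have positive probability because Gaussian densities are positive. So does the third, because
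$$\sum_k\mathbb P(|z_k|>\eta)\le3\eta^{-4}\sum_k\gamma_k^2<\infty.$$
The same bound, for every $\eta$, gives $z_k\to0$ almost surely. On the intersection of the three events, the rescaled trajectory therefore converges to $\omega_*$, which is the claim. □

Take for instance $\gamma_k=1/k$ and $\mathcal K_0=I$. With the increment test of [1], the estimator is strongly consistent. Without it, with positive probability, no restart ever occurs and the estimator oscillates between two invertible models while the prediction errors grow like $\sqrt k$. The construction uses the curvature of the submodel (6.1). We do not know whether an attracting cycle exists when both MA(2) coefficients are free.

## Appendix A. Proof of Lemma 6.2

The input allows us to prescribe the prediction error at every step. At times $-5,\dots,-1$, prescribe the values $1,-\theta_0,0,0,0$. The first two sensitivities are $0$ and $1$, so the parameter moves from $\theta_0$ to $0$ at the second step. Since $b(0)=b'(0)=0$, the whole state vanishes at time $-1$.

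Next prescribe $E_0=Q/2$, $E_1=2\tau/Q$ and $E_k=2\tau/D_k$ for $k\ge2$, with $Q>0$ to be chosen. Then $D_0=T_0=0$, $D_1=Q/2$, and $T_k=\tau$ for all $k\ge1$. Put
$$f_1(Q)=\frac{2\tau}Q-\frac{(4\tau+1)Q}8,\qquad f(D)=\frac{2\tau}D-\tau D.$$
The second equation of (6.5) becomes

$$\begin{aligned}
f_1(Q)&=D_2,\\
f(D_2)&=D_3+\frac\tau{2Q}-\frac{(1-\tau)Q}2,\\
f(D_k)&=D_{k+1}+\frac\tau{2D_{k-1}}-(1-\tau)D_{k-1},\qquad k\ge3.
\end{aligned}\tag{A.1}$$

We solve this system for $(Q,D_2,D_3,\dots)$ in $[1,3/2]\times[0.7,1]^{\mathbb N}$, with the uniform metric. At $\tau=1$ the following facts hold.

- The function $f_1$ maps $[1,3/2]$ onto $[19/48,11/8]$, with $|f_1'|>3/2$.
- The function $f$ maps $[0.7,1]$ onto an interval containing $[1,2.15]$, with $|f'|\ge3$.
- The right sides of the last two lines of (A.1) lie in $[1.03,1.72]$, and their Lipschitz constants are less than $2.03$.

Inverting $f_1$ and $f$ thus turns (A.1) into the fixed point equation of a contraction with ratio less than $0.7$. There is slack in the inclusions and in this ratio, so the same is true for $\tau$ close to one. Hence (A.1) has a solution.

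The constant $D_*$ lies in $[0.7,1]$ and satisfies the last line of (A.1). Therefore
$$\limsup_k|D_k-D_*|\le0.7\limsup_k|D_k-D_*|.$$
It follows that $D_k\to D_*$ and $E_k\to E_*$. □

## Appendix B. Proofs of the auxiliary lemmas

*Proof of Lemma 2.2.* On a compact set of parameters, $|F(\theta)^j|\le C\rho^j$ for some $\rho<1$. We have $P_\theta^jf(x)=\mathbb Ef(F(\theta)^jx+\zeta_j)$, where $\zeta_j$ is centred Gaussian with covariance bounded uniformly in $j$ and $\theta$. With $W=1+|x|^2$, this gives, for all $p\ge2$ and $r\ge0$,
$$P_\theta^jW^p\le C_p\rho^{2pj}W^p+C_p,\qquad[P_\theta^jf]_r\le C_r\rho^j[f]_r.$$
Taking $j=1$ and $j$ large gives (2.1) and the contraction conditions.

If the same noise is used for $\theta$ and $\theta'$, the next states differ by at most $C|\theta-\theta'|(|x|+|\xi_1|)$. This gives the last inequality of (BMP). The conditions on $H$ are immediate. Finally, $\pi_\theta$ is centred Gaussian, so an odd $g$ has mean zero. □

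*Proof of Lemma 5.1.* For $t>\rho$, define the norm
$$N_t(x)=\sup_{(\theta_j)\subset\mathcal K}\ \sum_{k\ge0}t^{-k}|F(\theta_k)\cdots F(\theta_1)x|.$$
It satisfies

$$N_t(x)=|x|+t^{-1}\max_{\theta\in\mathcal K}N_t(F(\theta)x).\tag{B.1}$$

Let $C_t=\max_{|x|=1}N_t(x)$. By (B.1), $N_t(F(\theta)x)\le t(1-1/C_t)N_t(x)$, and hence $\rho\le t(1-1/C_t)$. Thus $C_t\to\infty$ as $t\downarrow\rho$.

The functions $N_t/C_t$ are $1$-Lipschitz and have maximum one on the unit sphere. A subsequence converges locally uniformly to a nonzero seminorm. Dividing (B.1) by $C_t$ and passing to the limit proves the lemma. □
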